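\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\tO{\tilde{O}}
\def\mG{\mathcal{G}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Lossless Distributed Momentum SGD\\ with Sublinear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient compression with error-feedback preserves the convergence rate of SGD.
On a nonconvex problem, this does not mean that it trains the same model. We show
that communication can be cut polynomially while preserving the distribution of
the whole training trajectory. The reference method is synchronous full-precision
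momentum SGD with a Gaussian perturbation of size $s$, which may be far below the
sampling noise. At the usual stepsize of order $T^{-1/2}$, our protocol reproduces
$T$ steps of this method with $\tO(\sqrt{T}/s)$ two-way exchanges of a vector and
$O(T)$ gradient evaluations per worker. The error is at most $\gamma$ in total
variation, jointly with the training samples, and the communication is
polylogarithmic in $1/\gamma$. No convexity, mixing or similarity of the workers'
data is assumed. A lower bound for arbitrary interactive protocols shows that, for
two workers and fixed dimension, the number of bits is optimal up to logarithms.
For unperturbed SGD with nondegenerate noise, including finite datasets, we
approximate the law of the trained model with $\tO(T^{3/4})$ exchanges.
\end{abstract}

\section{Introduction}

In synchronous data-parallel training, $M$ workers exchange a $d$-dimensional
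vector with a server at each of $T$ steps. There are two standard ways to reduce
this traffic: send fewer bits per step, or synchronize less often.

Most methods of the first kind rely on error-feedback
\cite{seide,memsgd,karimireddy}. Zheng, Huang and Kwok \cite{zheng} combined it
with Nesterov's momentum and blockwise 1-bit compression in both directions (see
also \cite{tang}). They proved the $O(1/\sqrt{MT})$ rate of full-precision SGD,
and they observed in experiments that test accuracy is preserved as well. Later
work weakened the assumptions \cite{ef21,fatkhullin}, made the analysis tight
\cite{thomsen}, and proved lower bounds \cite{huang,tyurin}. Methods of the second
kind use local steps \cite{localsgd} or large batches \cite{ghadimi}. Large
batches attain the same rate with $O(\sqrt T)$ rounds, which is optimal in the
usual oracle model \cite{ludesa}.

These results bound a gradient norm or an optimality gap. They do not say that
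the cheaper method reaches the same solutions. A nonconvex loss has many
stationary points, with different test errors, and the choice among them depends
on small drifts that act over $1/\eta^2$ steps, where $\eta$ is the stepsize
\cite{liwangarora}. At $\eta\asymp T^{-1/2}$ this is the length of training. Saving
communication can change these drifts: local SGD with $\Theta(1/\eta)$ local steps
has different limiting dynamics from synchronous SGD \cite{gu}. A direct comparison
of trajectories is of little use, since it loses a factor exponential in $\eta T$.
So do the standard diffusion approximations \cite{litaie}.

In this paper, we ask how much communication is needed to produce a model with
the \emph{same distribution} as full-precision training. Such a guarantee covers
test accuracy, the generalization gap, and every other bounded statistic at once.

Our contributions are: (i) We give a protocol that reproduces the law of perturbed
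momentum SGD on smooth nonconvex problems with $\tO(\sqrt T)$ rounds, for any fixed
perturbation size (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). As a
function of $T$, matching the law thus costs no more than matching the rate, up to
logarithms. To our knowledge, earlier methods with such a guarantee exchange
$\Omega(T)$ vectors. (ii) We prove a lower bound for all interactive protocols. In
fixed dimension it matches our dependence on the horizon, the stepsize, the
smoothness and both noise levels (Theorem~\ref{thm:lower}). (iii) We obtain
sublinear communication for SGD with no added noise, provided that its own noise
is nondegenerate (Theorem~\ref{thm:plain}).

{\bf Notations}. $\|\cdot\|$ is the Euclidean norm, TV is total variation distance,
and KL is relative entropy. For the momentum parameter $\mu\in[0,1)$ we put
$K=1/(1-\mu)$. The notation $O(\cdot)$ hides powers of $K$, and $\tO(\cdot)$ also
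hides logarithmic factors.

\section{Related Work: Error-Feedback and Exact Simulation}

Worker $i$ draws independent samples $\xi_{t,i}$ from its own distribution
$\mathcal D_i$. Let
\[
F_i(x)=\E_{\xi\sim\mathcal D_i}f(x,\xi),\qquad F=\frac1M\sum_{i=1}^MF_i,\qquad
g_t(x)=\frac1M\sum_{i=1}^M\nabla f(x,\xi_{t,i}).
\]
The \emph{reference method} starts from $x_0$ and $m_{-1}=0$ and performs
\begin{equation}\label{eq:ref}
y_t=g_t(x_t)+s\zeta_t,
\end{equation}
\begin{equation}\label{eq:upd}
m_t=\mu m_{t-1}+y_t,\qquad x_{t+1}=x_t-\eta(\mu m_t+y_t),
\end{equation}
with independent $\zeta_t\sim N(0,I_d)$. For $s=0$ this is SGD with Nesterov's
momentum (SGDM), the baseline of \cite{zheng}. For $\mu=0$ it includes perturbed
SGD \cite{jin} and stochastic gradient Langevin dynamics \cite{welling}.
Substitution in (\ref{eq:upd}) gives the standard identity
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\eta Ky_t,\qquad\text{where } z_t=x_t-\eta K\mu^2m_{t-1}.
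\end{equation}

Error-feedback keeps what has not been transmitted in local buffers. Adding the
buffers back gives a virtual iterate that no machine holds. This iterate follows
the full-precision recursion, with gradients evaluated at slightly wrong points
\cite{karimireddy,zheng}. Our protocol also has a virtual trajectory, and it
removes the effect of the wrong points by rejection sampling.

The closest guarantees come from two other lines of work. Quantizers with an
exactly Gaussian error \cite{hegazy} reproduce (\ref{eq:ref}), but communicate at
every step. Picard iteration \cite{anari} and speculative sampling
\cite{leviathan,hu} simulate many steps in few parallel rounds, but their
distributed implementations still exchange a vector for every step.

Our acceptance test is the Poisson thinning used for exact simulation of
diffusions \cite{beskos}. A related device drives the first-order rejection
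sampling of \cite{chen}. Dyadic telescoping with a random level comes from
multilevel Monte Carlo \cite{giles,rhee}. We combine the two to verify a long
trajectory, spread over many machines, by assembling only $O(1)$ of its points.

\section{Distributed Momentum SGD with Audits}

\subsection{Lossless Simulation}

In one \emph{round}, every worker sends a finite binary message to the server, and
the server replies. The machines share randomness and compute locally with real
numbers. A worker may evaluate a sample more than once.

\begin{assumption}\label{as:smooth}
Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\E_{\xi\sim\mathcal D_i}\exp(\|\nabla f(x,\xi)-\nabla F_i(x)\|^2/\sigma^2)\le e$
for all $x$ and $i$.
\end{assumption}

\begin{assumption}\label{as:grad}
$\|\nabla F_i(x)\|\le G$ for all $x$ and $i$.
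\end{assumption}

Per-sample smoothness and light tails are stronger than the conditions in
\cite{zheng}. The constant $G$ enters Theorem~\ref{thm:main} only through a
logarithm. The variance of $y_t$ is at most $v^2=\sigma^2/M+ds^2$. For $T\ge2$,
$s>0$ and a target error $\gamma\in(0,1)$, set
\[
\beta=\frac{\gamma}{10T^2},\quad \Lambda=2\log\frac1\beta,\quad
V=15v\sqrt\Lambda,\quad \theta=\frac{s}{8\eta KL\Lambda^{3/2}},\quad
\rho=\frac{\beta s}{T\sqrt d}.
\]

Training is divided into \emph{stages}. Within a stage we count time from its
start, where all machines know the state $(x_0,m_{-1})$. Worker $i$ evaluates its
gradients at $x_0$ and keeps two buffers, both initially zero:
\begin{equation}\label{eq:buf}
\hat m_{t,i}=\mathrm{round}\big(\mu\hat m_{t-1,i}+\nabla f(x_0,\xi_{t,i})\big),
\qquad e_{t+1,i}=e_{t,i}+\hat m_{t,i}.
\end{equation}
Here rounding is to the grid $\rho\mathbb Z^d$. Put
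$\hat g_t=\frac1M\sum_i(\hat m_{t,i}-\mu\hat m_{t-1,i})$ and
$S_t=\sum_{k<t}\hat g_k$. Then
\begin{equation}\label{eq:round}
\|\hat g_t-g_t(x_0)\|\le\beta s/(2T).
\end{equation}
A \emph{proposal} is the trajectory obtained by feeding $y_t=\hat g_t+s\zeta_t$ to
(\ref{eq:upd}), with shared Gaussian vectors $\zeta_t$.

To \emph{open} step $t$, the workers push $(\hat m_{t-1,i},e_{t,i})$ and the server
returns the exact sums. This takes one round. Since
\[
S_t=\frac1M\sum_i\big((1-\mu)e_{t,i}+\mu\hat m_{t-1,i}\big),\qquad
\sum_{k<t}\mu^{t-1-k}\hat g_k=\frac1M\sum_i\hat m_{t-1,i},
\]
every machine can then compute $S_t$, $m_{t-1}$ and, by (\ref{eq:z}), $x_t$ exactly.

At step $t$ the proposal omits the term $b_t=g_t(x_t)-g_t(x_0)$. For a stage of
length $H$, restoring it multiplies the density of $(y_t)_{t<H}$ by $e^R$, where
\[
R=\sum_{t<H}\Big(\frac{\langle b_t,\zeta_t\rangle}{s}-\frac{\|b_t\|^2}{2s^2}\Big).
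\]
Computing $R$ would require opening every step. Estimating it from one random step
loses the cancellation in the first sum. The following decomposition keeps that
cancellation.

\begin{lemma}\label{lem:dyadic}
Let $H\ge2$ be a power of two, and let $h(j)$ be the largest power of two dividing
$j$. Then $R=\sum_{j=1}^{H-1}R_j$, where
\begin{equation}\label{eq:Rj}
R_j=\frac1s\sum_{t=j}^{j+h(j)-1}\big\langle g_t(x_j)-g_t(x_{j-h(j)}),\zeta_t\big\rangle
-\frac{\|b_j\|^2}{2s^2}.
\end{equation}
The weights $c_j=h(j)/(H\log_2H)$ satisfy $\sum_{j=1}^{H-1}c_j=1/2$.
\end{lemma}

Although $R_j$ may involve many samples, it needs only two new iterates. Once they
are open, each worker computes its part of the inner-product sum locally.
Algorithm~\ref{alg:audit} chooses $H$ so that $|R_j|\le c_j$ with high probability,
and audits a Poisson number of random indices.

\begin{algorithm}[ht]
\caption{Distributed Momentum SGD with Audits}\label{alg:audit}
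\begin{algorithmic}[1]
\WHILE{$T'>0$ steps remain}
\STATE start a stage from the current state, with the buffers (\ref{eq:buf}); set $H=1$
\WHILE{$2H\le T'$ and, on opening step $2H$, \ $2H(V+\|m_{-1}\|)+\sqrt{2H}\,\|S_{2H}\|\le\theta$}
\STATE $H\leftarrow2H$
\ENDWHILE
\REPEAT
\STATE draw fresh shared $\zeta_0,\dots,\zeta_{H-1}$ and $N\sim\mathrm{Poisson}(1)$; set $N=0$ if $H=1$
\FOR{each of $N$ audits}
\STATE draw $j$ with probability $2c_j$; open steps $j$ and $j-h(j)$
\STATE \textbf{on each worker:} push its version of the first term of (\ref{eq:Rj}),
rounded to $\frac{\beta}{2T}\mathbb Z$, and its version of $b_j$, rounded to $\rho\mathbb Z^d$
\STATE \textbf{on server:} evaluate (\ref{eq:Rj}) on the averages, and clip the result to
$[-c_j,c_j]$ to get $\bar R_j$
\STATE \textbf{on server:} announce a veto with probability $(c_j-\bar R_j)/(2c_j)$
\ENDFOR
\UNTIL{the proposal receives no veto}
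\STATE open step $H$; the new state is $(x_H,m_{H-1})$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A veto redraws only the Gaussian vectors, so no sample is discarded. Call the start
of a stage \emph{typical} if, for every interval $I$ of remaining steps,
\begin{equation}\label{eq:typ}
\Big\|\sum_{t\in I}\big(g_t(x_0)-\nabla F(x_0)\big)\Big\|\le\frac V3\sqrt{|I|}.
\end{equation}
Call a proposal \emph{regular} if $s\|\zeta_t\|\le V$, $\|y_t\|\le G+V$ and
$L\|x_t-x_0\|\le s/\sqrt H$ for all $t<H$.

\begin{lemma}\label{lem:stage}
Fix the samples and the state at the start of a stage. Every proposal is accepted
with probability at least $1/e$. If the start is typical, then each proposal is
regular with probability at least $1-\beta^2$, and the law of the accepted
$(y_t)_{t<H}$ is within TV distance $6\beta$ of its law under the reference method.
\end{lemma}

Errors in total variation add over the stages. Unlike errors in position, they are
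not amplified by unstable dynamics. This gives our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:grad} hold and
$\eta\le(1-\mu)^2/(2L)$. The joint law of the samples and the trajectory
$(x_0,\dots,x_T)$ accepted by Algorithm~\ref{alg:audit} is within TV distance
$\gamma$ of their joint law under the reference method. The expected number of
rounds is
\[
O\left(\Big(1+\frac{T\eta Lv}{s}+\frac{\Delta}{\eta v^2}\Big)\log^3\frac T\gamma\right).
\]
Each round uses $O\big(d\log\frac{dMT(G+\sigma+s)}{\gamma s}\big)$ bits per worker
in each direction. Each worker evaluates $O(T)$ stochastic gradients in expectation.
\end{theorem}

All machines learn $x_T$, and any other prescribed iterate costs one more round.
The term $T\eta Lv/s$ counts the stages in which the motion is mostly noise. The
term $\Delta/(\eta v^2)$ pays for shorter stages while the loss falls quickly. The
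stepsize that optimizes the convergence rate of SGD also controls both terms.

\begin{corollary}\label{cor:main}
Let $\eta=\sqrt{\Delta/(Lv^2T)}$ and $T\ge4K^4L\Delta/v^2$. Then
Algorithm~\ref{alg:audit} uses $\tO(1+\sqrt{L\Delta T}/s)$ rounds in expectation.
If $s\le\sigma/\sqrt{Md}$, the reference method that it reproduces satisfies
$\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|^2=O\big(\sigma\sqrt{L\Delta/(MT)}\big)$.
\end{corollary}

The perturbation may vanish as $T$ grows. With $s=T^{-a}$ for any $a<1/2$, the
number of bits per coordinate per step is $\tO(T^{a-1/2})$, which tends to zero.
Table~\ref{tbl:cost} compares the costs.

\begin{table}[ht]
\centering
\caption{Dependence on $T$ for $\eta\asymp T^{-1/2}$, with all other parameters fixed.}
\label{tbl:cost}
\vskip .1in
\begin{tabular}{c|c|c|c}
\hline
algorithm & rounds & bits & guarantee\\
\hline
full-precision SGDM & $T$ & $\Theta(T)$ & reference\\
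1-bit SGDM with error-feedback \cite{zheng} & $T$ & $\Theta(T)$ & same rate\\
large batches \cite{ghadimi} & $O(\sqrt T)$ & $\tO(\sqrt T)$ & same rate\\
quantization with Gaussian error \cite{hegazy} & $T$ & $\Theta(T)$ & same law\\
Algorithm~\ref{alg:audit} & $\tO(\sqrt T)$ & $\tO(\sqrt T)$ & same law, up to $\gamma$\\
\hline
\end{tabular}
\end{table}

\subsection{Lower Bound}

We now allow any randomized interactive protocol, with unlimited computation and
with each worker seeing all its samples in advance. As usual, the transcript and
the shared randomness determine who speaks next. The main tool says that a short
conversation explains little of the variance of an inner product. It is a
multi-block form of a bound of Hadar et al.\ \cite{hadar}, related to the
gap-Hamming problem \cite{chakrabarti,vidick}. We include a short proof.

\begin{lemma}\label{lem:ip}
Let $X=(X^1,\dots,X^J)$ and $Y=(Y^1,\dots,Y^J)$ be independent standard Gaussian
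vectors with matching block sizes. Suppose that $\Pi$ takes at most $2^{\mathsf B}$
values, and that $X$ and $Y$ are independent given $\Pi$. Then
$\sum_j\E\big(\E[\langle X^j,Y^j\rangle\mid\Pi]\big)^2\le3\mathsf B$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $M=2$,
$\mu=0$, $s\ge0$, $r=\max\{\eta L,\,s\sqrt d/\sigma\}$ and
$n=\lceil c_1/(\eta Lr)\rceil$. Suppose that $T\ge\max\{n,2\}$ and
$r\le c_0/\log(dT)$. Then there is a problem satisfying
Assumptions~\ref{as:smooth}--\ref{as:grad}, with $\Delta=L\eta^2v^2T$, on which the
following holds. If the server outputs checkpoints whose joint law with the samples
is within TV distance $c_0$ of that of $(x_n,x_{2n},\dots,x_{\lfloor T/n\rfloor n})$,
then the expected number of bits communicated is at least
\[
\frac{c_0\,dT}{\log^2(dT)}\,\min\Big\{1,\frac{\eta L\sigma}{s\sqrt d}\Big\}.
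\]
\end{theorem}

In this regime $v\asymp\sigma$. For $s\ge\eta L\sigma/\sqrt d$, the lower bound is
$\sqrt d\,T\eta L\sigma/s$ and the upper bound is $d\,T\eta L\sigma/s$, up to
logarithms. The two match in every fixed dimension.

The theorem also explains the perturbation. Take $s=0$ and $\eta=1/(L\sqrt T)$.
There are then only $O(1)$ checkpoints, yet $\Omega(dT/\log^2(dT))$ bits are needed.
Up to logarithms, one bit per coordinate per step is a barrier to reproducing
unperturbed SGD on the given samples.

\subsection{Unperturbed SGD}

This barrier disappears if we ask only for the law of the model, averaged over the
sampling, and if the sampling noise is nondegenerate. The noise then hides the
perturbation.

\begin{theorem}\label{thm:plain}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold. Let $(x_t^\circ)$ be the
trajectory of unperturbed SGDM, and $(\hat x_t)$ that of Algorithm~\ref{alg:audit}.
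\begin{enumerate}
\item[(a)] Suppose that, for every $x$, $g_t(x)$ is distributed as the sum of an
$N(0,s_0^2I)$ vector and an independent vector. Let
$\eta=\sqrt{M\Delta/(L\sigma^2T)}$ and $s^2=\gamma s_0^2/\sqrt{dT}$. Then the laws of
the two trajectories are within TV distance $2\gamma$. The expected number of rounds
is $\tO(1+d^{1/4}T^{3/4}\sqrt{L\Delta/\gamma}/s_0)$.
\item[(b)] Suppose that $\|g_t(x)-\nabla F(x)\|\le\sigma$ always, and that
$\mathrm{Cov}(g_t(x))\succeq s_0^2I$ for every $x$. Let $\eta$ be sufficiently small
and $s^2=\gamma=\eta$. Then every Lipschitz $\varphi:\R^d\to[-1,1]$ satisfies
\[
|\E\varphi(\hat x_T)-\E\varphi(x_T^\circ)|\le C\eta\big(\sqrt T+\mathrm{Lip}(\varphi)\big).
\]
The expected number of rounds is $\tO(T\sqrt\eta+1/\eta)$. The constants in this part
may depend on the problem parameters and on $\mu$, but not on $\eta$ or $T$.
\end{enumerate}
\end{theorem}

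Part (b) needs no density, so it applies to finite datasets. With
$\eta=\epsilon/\sqrt T$ for a fixed $\epsilon$, it gives error $O(\epsilon)$ for a
given $\varphi$ with $\tO(T^{3/4})$ rounds.

\section{Conclusion}

A few random audits per stage make a method that rarely communicates statistically
indistinguishable from synchronous perturbed momentum SGD. This holds for nonconvex
losses over the whole of training, and in fixed dimension the cost is optimal up to
logarithms.

The results are theoretical, and we have not tested the protocol. Since
$v/s\ge\sqrt d$, the guaranteed saving starts only when $\eta L\sqrt d$ is small. It
remains open to close the factor $\sqrt d$ between the two bounds, to find the best
exponent in Theorem~\ref{thm:plain}, and to treat nonlinear updates such as Adam.

\begin{thebibliography}{99}\small
\bibitem{anari} N.~Anari, S.~Chewi, T.-D.~Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.
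\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts. Retrospective exact simulation of diffusion sample paths with applications. Bernoulli, 2006.
\bibitem{chakrabarti} A.~Chakrabarti, O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J.\ Comput., 2012.
\bibitem{chen} F.~Chen, S.~Chewi, C.~Daskalakis, A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. Preprint, 2026.
\bibitem{fatkhullin} I.~Fatkhullin, A.~Tyurin, P.~Richt\'arik. Momentum provably improves error feedback! NeurIPS, 2023.
\bibitem{ghadimi} S.~Ghadimi, G.~Lan, H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math.\ Program., 2016.
\bibitem{giles} M.~Giles. Multilevel Monte Carlo path simulation. Oper.\ Res., 2008.
\bibitem{gu} X.~Gu, K.~Lyu, L.~Huang, S.~Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
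\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy, O.~Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
\bibitem{hegazy} M.~Hegazy, R.~Leluc, C.~T.~Li, A.~Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.
\bibitem{hu} H.~Hu, A.~Das, D.~Sadigh, N.~Anari. Diffusion models are secretly exchangeable: Parallelizing DDPMs via autospeculation. ICML, 2025.
\bibitem{huang} X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade, M.~Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. J.\ ACM, 2021.
\bibitem{jn} A.~Juditsky, A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
\bibitem{karimireddy} S.~P.~Karimireddy, Q.~Rebjock, S.~Stich, M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
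\bibitem{kulik} A.~Kulik, M.~Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach. Ann.\ Probab., 2020.
\bibitem{leviathan} Y.~Leviathan, M.~Kalman, Y.~Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
\bibitem{litaie} Q.~Li, C.~Tai, W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. JMLR, 2019.
\bibitem{liwangarora} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{ludesa} Y.~Lu, C.~De~Sa. Optimal complexity in decentralized training. ICML, 2021.
\bibitem{rhee} C.-H.~Rhee, P.~Glynn. Unbiased estimation with square root convergence for SDE models. Oper.\ Res., 2015.
\bibitem{ef21} P.~Richt\'arik, I.~Sokolov, I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
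\bibitem{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
\bibitem{localsgd} S.~Stich. Local SGD converges fast and communicates little. ICLR, 2019.
\bibitem{memsgd} S.~Stich, J.-B.~Cordonnier, M.~Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
\bibitem{tang} H.~Tang, C.~Yu, X.~Lian, T.~Zhang, J.~Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.
\bibitem{thomsen} D.~Berg Thomsen, A.~Taylor, A.~Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
\bibitem{tyurin} A.~Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
\bibitem{vidick} T.~Vidick. A concentration inequality for the overlap of a vector on a large set. Chicago J.\ Theoret.\ Comput.\ Sci., 2012.
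\bibitem{welling} M.~Welling, Y.~W.~Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.
\bibitem{zheng} S.~Zheng, Z.~Huang, J.~T.~Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. NeurIPS, 2019.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:dyadic}}

\begin{proof}
Start from $t$ and apply $j\mapsto j-h(j)$ until reaching $0$. Each application
clears the lowest nonzero binary digit. The positive integers visited are exactly
those $j$ with $j\le t<j+h(j)$. Telescoping gives
\[
b_t=\sum_{j\ge1:\ j\le t<j+h(j)}\big(g_t(x_j)-g_t(x_{j-h(j)})\big).
\]
Insert this into the linear part of $R$ and exchange the sums, using $j+h(j)\le H$
and $b_0=0$. For the weights, each value $h\in\{1,2,4,\dots,H/2\}$ is taken by
$H/(2h)$ indices. Hence $\sum_jh(j)=(H/2)\log_2H$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stage}}

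\begin{proof}
The length $H$ depends only on the samples and the starting state, so it is fixed.
Let $Q$ be the law of a proposal. Let $P$ be the law under which $y_t$, given the
past, is $N(\hat g_t+b_t,s^2I)$. Then $dP/dQ=e^R$. Under the reference method the
conditional mean is $g_t(x_t)=g_t(x_0)+b_t$. By (\ref{eq:round}) and the chain rule,
the KL divergence between $P$ and the reference law is at most $\beta^2/8$. By
Pinsker's inequality, their TV distance is at most $\beta$.

{\bf Acceptance probability.}
Put $\bar R=\sum_j\bar R_j\in[-1/2,1/2]$. Given the proposal, one audit ends in a veto
with probability $\sum_j(c_j-\bar R_j)=1/2-\bar R$. The number of vetoes is Poisson
with this mean. So the proposal is accepted with probability
$e^{\bar R-1/2}\ge1/e$, and the accepted law is
\[
\bar P=e^{\bar R}Q/\E_Qe^{\bar R}.
\]
If $H=1$, the proposal is always accepted and $\bar P=Q=P$. From now on assume that
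the start is typical.

{\bf Increments of a proposal.}
Let $\mG_1$ be the event that $s\|\sum_{t\in I}\zeta_t\|\le V\sqrt{|I|}/3$ for all
intervals $I$ in the stage. We have $V/3\ge s(\sqrt d+2\sqrt\Lambda)$, so Gaussian
concentration gives $Q(\mG_1^c)\le T^2e^{-2\Lambda}=T^2\beta^4$. On $\mG_1$,
(\ref{eq:round}) and (\ref{eq:typ}) give
\begin{equation}\label{eq:win}
\Big\|\sum_{t\in I}y_t\Big\|\le|I|\,\|\nabla F(x_0)\|+V\sqrt{|I|},\qquad
\sqrt H\|\nabla F(x_0)\|\le\frac{\|S_H\|}{\sqrt H}+V.
\end{equation}
In particular $\|y_t\|\le G+V$. This settles the case $H=1$.

For $H\ge2$, the choice of $H$ ensures $V+\|m_{-1}\|+\|S_H\|/\sqrt H\le\theta/H$.
Unrolling (\ref{eq:upd}),
\[
x_{t+1}-x_t=-\eta\Big(\mu^{t+2}m_{-1}+\sum_{k=0}^tw_ky_{t-k}\Big),
\]
where $w_0=1+\mu$, $w_k=\mu^{k+1}$ for $k\ge1$, and $\sum_{k\ge0}w_k=K$. Sum this over
$h$ consecutive steps. Each $w_k$ then multiplies a sum of the $y_t$ over an interval
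of length at most $h$. By (\ref{eq:win}), on $\mG_1$ and for $t+h\le H$,
\begin{equation}\label{eq:inc}
\|x_{t+h}-x_t\|\le\eta K\sqrt h\Big(\|m_{-1}\|+\frac{\|S_H\|}{\sqrt H}+2V\Big)
\le\frac{2\eta K\theta\sqrt h}{H}=\frac{s\sqrt h}{4LH\Lambda^{3/2}}.
\end{equation}
Thus the proposal is regular on $\mG_1$, and $\|b_t\|\le s/(4\sqrt H\Lambda^{3/2})$.

{\bf Clipping is rare.}
The iterates $x_j$ and $x_{j-h(j)}$ depend only on $\zeta_0,\dots,\zeta_{j-1}$. Given
these vectors, the first term of (\ref{eq:Rj}) is a centered Gaussian with standard
deviation at most $\sqrt{h(j)}\,L\|x_j-x_{j-h(j)}\|/s$. Let $\mG$ be the part of
$\mG_1$ on which each of these Gaussians lies within $2\sqrt\Lambda$ standard
deviations of zero. Then $Q(\mG^c)\le(T^2+2T)\beta^4\le\beta^2$. Since
$\log_2H\le\Lambda$, (\ref{eq:inc}) shows that on $\mG$,
\[
|R_j|\le\frac{h(j)}{2H\Lambda}+\frac{1}{32H\Lambda^3}\le c_j.
\]
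Rounding changes the first term of $R_j$ by at most $\beta/(4T)$. Because
$\|b_j\|\le s$, it changes the second by at most $3\beta/(4T)$. Clipping to an interval
that contains $R_j$ does not increase the error. Hence $|\bar R-R|\le\beta$ on $\mG$.

{\bf Comparison of the laws.}
Define $P'$ like $P$, with $b_t$ replaced by $b_t\mathbf 1\{\|b_t\|\le s/\sqrt H\}$.
These drifts are predictable and their squared norms sum to at most $s^2$. The square
of $dP'/dQ$ is therefore at most $e$ times the density for the doubled drifts, which
gives $\E_Q(dP'/dQ)^2\le e$. The densities of $P$ and $P'$ agree on $\mG$. By
Cauchy--Schwarz,
\[
P(\mG)=P'(\mG)\ge1-\sqrt{e\,Q(\mG^c)}\ge1-2\beta.
\]
Also $\E_Qe^{\bar R}\le e^\beta P(\mG)+\sqrt e\,Q(\mG^c)\le e^\beta+2\beta^2$. So both
$\bar P$ and $P$ dominate the measure $e^{-\beta}(e^\beta+2\beta^2)^{-1}\mathbf 1_{\mG}P$.
Its mass is at least $(1-2\beta)^2(1-2\beta^2)\ge1-5\beta$. Thus
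$\mathrm{TV}(\bar P,P)\le5\beta$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

In this section, time is counted from the start of training. We use two known results.
First, let $N_k$ be martingale differences in $\R^d$ with
$\E[\exp(\|N_k\|^2/\sigma_k^2)\mid\text{past}]\le e$, for constants $\sigma_k$. Then
\cite[Theorem~2.1]{jn} gives, for $\lambda\ge0$,
\begin{equation}\label{eq:jn}
\Pr\Big(\Big\|\sum_kN_k\Big\|\ge\sqrt2(1+\lambda)\Big(\sum_k\sigma_k^2\Big)^{1/2}\Big)
\le e^{-\lambda^2/3}.
\end{equation}
Second, apply \cite[Theorem~2]{zheng} with one worker, no compression and gradient
variance $v^2$. For $\eta\le(1-\mu)^2/(2L)$, it shows that the reference method satisfies
\begin{equation}\label{eq:rate}
\sum_{t<T}\E\|\nabla F(x_t)\|^2\le\frac{4\Delta}{K\eta}+2KL\eta v^2T\,(1+2L\eta\mu^4K^3)
\le\frac{4\Delta}{K\eta}+4K^2L\eta v^2T.
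\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first allow messages of any length, and fix the word length at the end.

{\bf Coupling.}
For the reference trajectory put $q_t=\sum_{k\le t}\mu^{t-k}\nabla F(x_k)$, with
$q_{-1}=0$. Let $\mathcal A$ be the event that
\begin{enumerate}
\item[(i)] a stage started at $x_a$ is typical, for every $a<T$;
\item[(ii)] $\|m_t-q_t\|\le\sqrt K\,V$ for every $t<T$;
\item[(iii)] $\|\nabla f(x_0,\xi_{t,i})\|\le G+\sigma MT/\beta$ for all $t$ and $i$.
\end{enumerate}
The samples from step $a$ onward are independent of $x_a$. For (i), apply
(\ref{eq:jn}) to the $M|I|$ noise terms, with $\sigma_k=\sigma/M$ and
$\lambda=\sqrt{6\Lambda}$. Each pair $(a,I)$ fails with probability at most $\beta^4$.
For (ii), apply (\ref{eq:jn}) with weights $\mu^{t-k}$ to the sampling noise, and
Gaussian concentration to the perturbation. Together, (i) and (ii) fail with
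probability at most $(T^3+2T)\beta^4\le\beta$. By Markov's inequality, (iii) fails with
probability at most $\beta$.

Now fix the samples. The length of a stage is a function of its starting time and
state, so the reference trajectory can also be generated stage by stage. As long as
the two runs agree, couple their next stages maximally. By Lemma~\ref{lem:stage}, a
stage with a typical start breaks the agreement with probability at most $6\beta$. It
makes at most $e$ proposals in expectation, so it makes an irregular one with
probability at most $e\beta^2$.

Let $\mathcal E$ be the event that $\mathcal A$ holds, the runs agree, and all proposals
are regular. There are at most $T$ stages, so
\[
\Pr(\mathcal E^c)\le2\beta+T(6\beta+e\beta^2)\le\gamma/T.
\]
Both runs use the same samples, and the TV bound follows.

{\bf Number of stages.}
Work on $\mathcal E$, and consider a stage that starts at $a$ and has length $H$. If
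$2H>T-a$, it more than halves the number of remaining steps. There are at most
$1+\log_2T$ such stages. For every other stage the doubling test failed at $2H$. By
(\ref{eq:round}) and (i), $\|S_{2H}\|\le2H\|\nabla F(x_a)\|+V\sqrt{2H}$. With (ii), this
gives
\[
\theta/H<6\sqrt KV+2\|q_{a-1}\|+3\sqrt H\|\nabla F(x_a)\|.
\]
Regularity gives
$\sqrt H\|\nabla F(x_a)\|\le(\sum_{t=a}^{a+H-1}\|\nabla F(x_t)\|^2)^{1/2}+s$, and $s\le V$.
Therefore
\[
\theta/H<9\sqrt KV+4\sqrt{E_a},\qquad\text{where }
E_a=\|q_{a-1}\|^2+\sum_{t=a}^{a+H-1}\|\nabla F(x_t)\|^2.
\]
So either $H\ge\theta/(18\sqrt KV)$ or $1\le4(H/\theta)^{2/3}E_a^{1/3}$. At most
$18\sqrt K\,TV/\theta$ stages are of the first type. By H\"older's inequality, the number
of the second type is at most
\[
4\Big(\frac T\theta\Big)^{2/3}\Big(\sum_aE_a\Big)^{1/3}
\le4\Big(\frac{TV}{\theta}+\frac{\sum_aE_a}{V^2}\Big).
\]
Young's convolution inequality gives $\sum_aE_a\le(1+K^2)\sum_{t<T}\|\nabla F(x_t)\|^2$.
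Moreover, $TV/\theta=120K\Lambda^2T\eta Lv/s$. Take expectations, using (\ref{eq:rate})
and $v\ge s$. The event $\mathcal E^c$ contributes at most $T\Pr(\mathcal E^c)\le1$. The
expected number of stages is thus
\[
O\Big(\Lambda^2\Big(1+\frac{T\eta Lv}{s}+\frac{\Delta}{\eta v^2}\Big)\Big).
\]

{\bf Cost of a stage.}
Choosing $H$ takes $O(\log T)$ rounds and at most $2H$ gradients per worker. From any
starting state, Wald's identity bounds the expected number of audits by $e$. An audit
takes $O(1)$ rounds and $O(H)$ gradients, even if the buffers are recomputed. So does
the final opening. The stage lengths sum to $T$, which gives the stated numbers of
rounds and gradients.

{\bf Word length.}
On $\mathcal E$, every point at which a gradient is evaluated is generated by
(\ref{eq:upd}) from vectors of norm at most $G+V$. It therefore lies within
$\eta KT(G+V)\le T(G+V)/L$ of $x_0$. By (iii), every gradient evaluated has norm at most
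$G+\sigma MT/\beta+T(G+V)$. Also $\|\zeta_t\|\le V/s$. Hence every number sent, measured
in units of its grid, is an integer bounded by a polynomial in $d,M,T,K,1/\gamma$ and
$(G+\sigma+s)/s$. Use words just long enough for this bound, and stop on overflow. This
changes nothing on $\mathcal E$ and does not increase the cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The condition on $T$ gives $\eta\le(1-\mu)^2/(2L)$. We have
$T\eta Lv/s=\sqrt{L\Delta T}/s$ and $\Delta/(\eta v^2)=\sqrt{L\Delta T}/v\le\sqrt{L\Delta T}/s$.
If $s\le\sigma/\sqrt{Md}$, then $v^2\le2\sigma^2/M$, and (\ref{eq:rate}) gives the rate.
\end{proof}

\section{Proof of Lemma~\ref{lem:ip}}

\begin{proof}
Let block $j$ have size $n_j$. Let $\Sigma$ and $\Sigma'$ be the covariances of $X^j$ and
$Y^j$ given $\Pi$. The eigenvalues of $\Sigma\Sigma'$ are positive. Conditional
independence and the inequality $\lambda\ge1+\log\lambda$ give
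\[
\mathrm{Var}(\langle X^j,Y^j\rangle\mid\Pi)\ge\tr(\Sigma\Sigma')
\ge n_j+\log\det\Sigma+\log\det\Sigma'.
\]
A Gaussian maximizes entropy for a given covariance, so
$\E\log\det\Sigma\ge-2I(X^j;\Pi)$, and likewise for $\Sigma'$. The inner product has mean
zero and variance $n_j$. By the law of total variance,
\[
\E\big(\E[\langle X^j,Y^j\rangle\mid\Pi]\big)^2\le2I(X^j;\Pi)+2I(Y^j;\Pi).
\]
The blocks are independent, so $\sum_jI(X^j;\Pi)\le I(X;\Pi)\le\mathsf B\log2$, and likewise
for $Y$. Finally, $4\log2<3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Below, $c,C>0$ are absolute constants. We first choose a small absolute constant
$\epsilon$, and then choose $c_0$ small in terms of $\epsilon$. The constants $c,C$ do not
depend on either choice. Put $c_1=\epsilon^3$ and
\[
\alpha=\eta L,\qquad\kappa^2=\frac{\epsilon\alpha}{r},\qquad
\ell=\frac{\eta\sigma}{\kappa\sqrt{8d}},\qquad\chi=\frac{\alpha\sqrt n}{\kappa}.
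\]
Since $\alpha\le r\le2c_0$, we have $\kappa\le1$, $r\le\epsilon$ and
$\epsilon\le\chi\le2\epsilon$. Also $n\kappa^2\ge\epsilon^4/r^2$, which we may take to exceed
any given constant.

{\bf The instance.}
Both workers draw $\xi\sim N(0,I_d)$. Let $x_0=0$ and
\[
f(x,\xi)=L\ell^2\sum_{k=1}^d\cos\frac{x^{(k)}}{\ell}-\frac{\sigma}{2\sqrt d}\langle\xi,x\rangle.
\]
The gradient is $L$-Lipschitz, $\E\exp(\|\xi\|^2/(4d))\le\sqrt2$, and we may take
$G=L\ell\sqrt d$. The initial gap is $2dL\ell^2=L\eta^2\sigma^2/(4\kappa^2)\le L\eta^2v^2T$.
So the assumptions hold.

The coordinates evolve independently. Fix one of them and write it as
$\ell(\psi_t+W_t)$, where $W_t=A_t+B_t$ collects the sampling noise. Here $A$ and $B$ are
independent Gaussian random walks with step variance $\kappa^2/2$, known to the first and
the second worker respectively. Then
\begin{equation}\label{eq:psi}
\psi_{t+1}=\psi_t+\alpha\sin(\psi_t+W_t)-\tau\zeta_t,\qquad\tau=\eta s/\ell\le3\kappa r,
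\end{equation}
where $\zeta_t$ is now a scalar. A \emph{cell} is a coordinate together with one of the
$\lfloor T/n\rfloor$ intervals between checkpoints, counting time $0$ as a checkpoint. There
are $J=d\lfloor T/n\rfloor$ cells. Within a cell, count time from its start, and define
\[
Z=\sum_{t<n}e^{\ii W_t},\qquad U=\im(e^{\ii\psi_0}Z),\qquad
p=\mathrm{sign}(\psi_n-\psi_0)\,e^{\ii\psi_0}.
\]

{\bf Step 1: the checkpoints are correlated with $Z$.}
Let $\lambda=e^{-\kappa^2/2}$, so that $\kappa^2/3\le1-\lambda\le\kappa^2/2$. The variables
$N_t=e^{\ii W_{t+1}}-\lambda e^{\ii W_t}$ are martingale differences. Their conditional second
moments are at most $\kappa^2$, and $\|N_t\|_{L^4}\le C\kappa$. For any sequence $w_t$ and any
$m\le n$, summation by parts gives
\begin{equation}\label{eq:parts}
(1-\lambda)\sum_{t<m}w_te^{\ii W_t}=\sum_{t<m}w_tN_t+w_0e^{\ii W_0}-w_me^{\ii W_m}
+\sum_{t<m}(w_{t+1}-w_t)e^{\ii W_{t+1}}.
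\end{equation}

First take $w_t=e^{\ii\psi_0}$. By Burkholder's inequality, $Z$ and its partial sums have
$L^4$ norm at most $C\sqrt n/\kappa$. The conditional variance of $\im(e^{\ii\psi_0}N_t)$ is at
least $(\kappa^2/3)\cos^2(\psi_0+W_t)$, and $\E\cos^2(\psi_0+W_t)\ge(1-e^{-2\kappa^2t})/2$. As
$n\kappa^2$ is large, the martingale dominates the boundary terms, and
$\|U\|_{L^2}\ge c\sqrt n/\kappa$. H\"older's inequality then gives
\begin{equation}\label{eq:U}
\E|U|\ge\|U\|_{L^2}^3/\|U\|_{L^4}^2\ge c\sqrt n/\kappa.
\end{equation}

Next take $w_t=e^{\ii\psi_t}-e^{\ii\psi_0}$, and let $D=\max_{m\le n}\|\psi_m-\psi_0\|_{L^2}$.
Then $\|w_t\|_{L^2}\le D$. By (\ref{eq:psi}), $w_{t+1}-w_t$ differs from
$-\ii\tau\zeta_te^{\ii\psi_t}$ by at most $\alpha+\tau^2\zeta_t^2/2$. The terms
$\zeta_te^{\ii\psi_t}e^{\ii W_{t+1}}$ are orthogonal in $L^2$. So (\ref{eq:parts}) yields
\[
\alpha\Big\|\sum_{t<m}w_te^{\ii W_t}\Big\|_{L^2}
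\le\frac{C\alpha}{\kappa^2}\big(\kappa\sqrt nD+\tau\sqrt n+n\alpha+n\tau^2\big)
\le C(\chi D+r\chi+\chi^2).
\]
The last step uses $\alpha nr^2=r\epsilon\chi^2$. The perturbation in (\ref{eq:psi})
contributes at most $\tau\sqrt n\le3\epsilon\chi$ in $L^2$. Summing (\ref{eq:psi}) now gives
$D\le C\chi+C\chi D$, so $D\le C\chi$ for small $\epsilon$. It follows that
\[
\|\psi_n-\psi_0-\alpha U\|_{L^2}\le C\epsilon\chi.
\]
We always have $\im(pZ)\ge|U|-2|\psi_n-\psi_0-\alpha U|/\alpha$. With (\ref{eq:U}) and small
$\epsilon$, we obtain $\E\im(pZ)\ge c\sqrt n/\kappa$.

Consider a protocol as in the theorem. Stop it once it exceeds $1/c_0$ times its expected
length. It now sends at most $\mathsf B$ bits, where $c_0\mathsf B$ is that expected length,
and its TV error is at most $2c_0$. Let $\mathcal B$ denote the values of $A$ and $B$ at all
checkpoints, in all coordinates. Define $\hat p$ like $p$, using the protocol's outputs in
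place of the reference checkpoints. Then $|\hat p|\le1$, and $\hat p$ is determined by the
transcript $\Pi$, the coins and $\mathcal B$. Couple the two runs on the same samples, so that
$\hat p=p$ with probability at least $1-2c_0$. By Cauchy--Schwarz, replacing $p$ with $\hat p$
loses at most $C\sqrt{c_0}\,\|Z\|_{L^2}$ in each cell. Hence
\begin{equation}\label{eq:corr}
\sum_{\rm cells}\E\im(\hat pZ)\ge cJ\sqrt n/\kappa.
\end{equation}

{\bf Step 2: this correlation needs communication.}
Let $q=\lceil100\log(dT)/\kappa^2\rceil$. In each cell, discard the times at distance less
than $q$ from an endpoint. This changes the left side of (\ref{eq:corr}) by at most $2qJ$.
Split the other times into $q$ residue classes modulo $q$. Fix one class, and let $Z'$ be the
corresponding part of $Z$. Also fix $\mathcal B$ and all coins. The two workers' inputs
remain independent.

Given $\mathcal B$ and the earlier selected values, each selected $A_t$ is Gaussian with
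variance at least $\kappa^2q/4$, by the formula for a Gaussian bridge. A Gaussian of variance
$u\ge2$, reduced modulo $2\pi$, is within TV distance $\sum_{k\ge1}e^{-k^2u/2}\le2e^{-u/2}$ of
uniform, by its Fourier series. The same holds for $B_t$. We may therefore change each
worker's input law so that its selected angles are independent and uniform, keeping the
conditional law of the rest. The total change is at most $(dT)^{-8}$ in TV. Since
$\sum_{\rm cells}|Z'|\le dT$, the sum $\sum_{\rm cells}\E\im(\hat pZ')$ changes by at most $1$.

Multiply each selected $e^{\ii A_t}$ and $e^{\ii B_t}$ by an independent Rayleigh radius. This
gives independent standard Gaussian vectors $X_t,Y_t$ in $\R^2\cong\mathbb C$, with
$\E[X_tY_t\mid\Pi]=(\pi/2)\,\E[e^{\ii W_t}\mid\Pi]$. The inputs that produce a given transcript
form a product set, so $X$ and $Y$ are independent given $\Pi$. In each cell, the real and
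imaginary parts of $\sum_tX_tY_t$ are inner products of standard Gaussian vectors. Two
applications of Lemma~\ref{lem:ip} give
\[
\sum_{\rm cells}\E\big|\E[Z'\mid\Pi]\big|^2\le(2/\pi)^2\cdot6\mathsf B\le3\mathsf B.
\]
By Cauchy--Schwarz, $\sum_{\rm cells}\E\im(\hat pZ')\le\sqrt{3J\mathsf B}$. Average over
$\mathcal B$ and the coins, sum over the classes, and compare with (\ref{eq:corr}):
\[
cJ\sqrt n/\kappa\le q\big(\sqrt{3J\mathsf B}+1+2J\big).
\]
Now $\sqrt n/(\kappa q)\ge c\epsilon^2/(r\log(dT))\ge c\epsilon^2/c_0$. For small $c_0$ the terms
$1+2J$ can therefore be absorbed, and
\[
\mathsf B\ge\frac{cJn}{\kappa^2q^2}\ge\frac{c\,dT\kappa^2}{\log^2(dT)}
=\frac{c\,\epsilon\,dT}{\log^2(dT)}\min\Big\{1,\frac{\eta L\sigma}{s\sqrt d}\Big\}.
\]
The expected length of the original protocol is $c_0\mathsf B$. Decreasing $c_0$ in the
statement only strengthens the hypotheses, so the theorem follows.
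\end{proof}

\section{Proof of Theorem~\ref{thm:plain}}

\begin{proof}[Proof of (a)]
Put $u=s^2/s_0^2$. By data processing, the KL divergence from the law of $g_t(x)$ to that of
$g_t(x)+s\zeta_t$ is at most
\[
\mathrm{KL}\big(N(0,s_0^2I)\,\|\,N(0,(s_0^2+s^2)I)\big)
=\frac d2\Big(\log(1+u)-\frac{u}{1+u}\Big)\le\frac{du^2}{4}.
\]
By the chain rule and Pinsker's inequality, the unperturbed and perturbed trajectories are
within TV distance $u\sqrt{dT/8}\le\gamma$. Theorem~\ref{thm:main} adds at most $\gamma$. Since
$ds^2\le ds_0^2\le\sigma^2/M$, we have $\sigma^2/M\le v^2\le2\sigma^2/M$. The expected number of
rounds is therefore $\tO(1+\sqrt{L\Delta T}/s)$, as claimed.
\end{proof}

\begin{proof}[Proof of (b)]
The number of rounds is given by Theorem~\ref{thm:main}. That theorem also lets us replace
$\hat x_T$ with the reference iterate $x_T$, at a cost of $2\eta$. We may assume
$\eta\sqrt T\le1$. In the manner of a generalized coupling \cite{kulik}, we steer an unperturbed
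run $(x_t',m_t')$ toward the reference run by tilting the law of its samples, and then pay for
the tilt in relative entropy.

Let $D_t=z_t'-z_t$, with $z$ as in (\ref{eq:z}). Let $\tau$ be the first $t$ with
$3L\|D_t\|>s_0^2/\sigma$. Put $u_t=3LD_t$ for $t<\tau$, and $u_t=0$ afterwards. Write $\xi$ for a
tuple of $M$ samples, $N(x,\xi)$ for the noise of the averaged gradient, and $\Sigma(x)$ for its
covariance. The primed run draws $\xi_t'$ with density
\[
1+\big\langle\Sigma(x_t')^{-1}u_t,\,N(x_t',\xi)\big\rangle\ge0
\]
relative to the true law. This shifts its mean gradient by exactly $u_t$. The $\chi^2$
divergence of the tilt is at most $\|u_t\|^2/s_0^2$, and this also bounds its KL divergence. We
couple $\xi_t'$ maximally with $\xi_t$, so that they differ with probability at most
$\|u_t\|/s_0$.

Both momenta have bounded second moments. Thus $x_t'-x_t=D_t+w_t$, where $w_t$ is determined by
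the past and $\E\|w_t\|^2\le C\eta^2$. Changing the sample changes a gradient by at most
$2\sigma$. For $t<\tau$, conditioning on the past therefore gives
\begin{align*}
2\langle D_t,\E_t[y_t'-y_t]\rangle&\ge6L\|D_t\|^2-2L\|D_t\|(\|D_t\|+\|w_t\|)
\ge3L\|D_t\|^2-L\|w_t\|^2,\\
\E_t\|y_t'-y_t\|^2&\le C\big(\|D_t\|^2+\|w_t\|^2+\|D_t\|+\eta\big).
\end{align*}
Use $D_{t+1}=D_t-\eta K(y_t'-y_t)$ and $C\eta^2\|D_t\|\le\eta KL\|D_t\|^2+C'\eta^3$. For small
$\eta$ and $t<\tau$, we get
\[
\E_t\|D_{t+1}\|^2\le(1-\eta KL)\|D_t\|^2+C\eta\|w_t\|^2+C\eta^3.
\]
Since $D_0=0$, induction gives $\E[\|D_t\|^2\mathbf 1\{t\le\tau\}]\le C\eta^2$. Summing the same
inequality gives $\E\|D_{\min(T,\tau)}\|^2\le CT\eta^3$, and hence $\Pr(\tau<T)\le CT\eta^3\le C\eta$.
It follows that
\[
|\E\varphi(x_T')-\E\varphi(x_T)|\le C\eta\,(1+\mathrm{Lip}(\varphi)).
\]
By the chain rule and convexity of KL, the divergence of the law of $(\xi_t')_{t<T}$ from the
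true sample law is at most $\sum_t\E\|u_t\|^2/s_0^2\le CT\eta^2$. The iterates $x_T'$ and
$x_T^\circ$ are the same function of their respective samples. Pinsker's inequality gives
$|\E\varphi(x_T')-\E\varphi(x_T^\circ)|\le C\eta\sqrt T$, which completes the proof.
\end{proof}

\end{document}
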